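# On the Accuracy Lost by MR-II for Symmetric Discrete Ill-posed Problems with Power-Law Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Jia observed that, for moderately ill-posed symmetric problems, MR-II is as accurate as LSQR and the truncated singular value decomposition (TSVD) method. We determine how far this can hold. We consider sufficiently large problems with Gaussian white noise and singular values $j^{-\alpha}$, $\alpha>1/2$. The *loss* of a solver is the error of its best iterate divided by that of the best TSVD solution. Let $m$ be the index at which the truncation and noise errors of the TSVD method balance, and let $\omega=1+1/(2\alpha)$. The following hold with probability $1-O(1/m)$: (i) for each true solution, the loss of MR-II is $O(m^{\omega})$ if the matrix is positive definite and $O(m^{2\omega/3})$ if eigenvalues of both signs occur with bounded gaps, while that of LSQR is $O(m^{\omega/2})$; (ii) a solution with geometrically decaying coefficients attains both bounds for MR-II; (iii) in the standard Picard model with a sufficiently large exponent and periodic signs, the loss of MR-II has exact order $m^{\omega}$, $m^{2\omega/3}$ or $m^{\omega/2}$ according as the signs are constant, unbalanced or balanced; (iv) in that model the Krylov subspaces and rank $k$ approximations of MR-II, $k\le m$, are nevertheless arbitrarily close to optimal.

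## 1 Introduction

We study the discrete ill-posed problem
$$Ax=b,\qquad b=Ax_{true}+e,\qquad A=A^T\in\mathbb R^{n\times n},\tag{1.1}$$
where $e\sim N(0,\eta^2I)$. Let $A$ have orthonormal eigenvectors $v_j$ and eigenvalues $\lambda_j$ with
$$\sigma_j=|\lambda_j|=j^{-\alpha},\qquad \alpha>1/2 .\tag{1.2}$$
The problem is moderately ill-posed if $\alpha>1$, and mildly ill-posed otherwise. The TSVD solutions are $x_k=\sum_{j\le k}\lambda_j^{-1}(v_j^Tb)v_j$. Following Huang and Jia [3], a solver has the *full regularization* if its best iterate is at least as accurate as the best $x_k$.

MR-II [2] minimizes the residual over $\mathcal K_k(A,Ab)$. Let the columns of $Q_k$ be an orthonormal basis of this subspace. Under the Picard model
$$|v_j^TAx_{true}|=\sigma_j^{1+\beta},\qquad\beta>0,\tag{1.3}$$
Huang and Jia estimate its distance from the dominant eigenspace, and the error $\gamma_k=\|A-AQ_kQ_k^T\|$ of the associated rank $k$ approximation. Their experiments suggest that MR-II has the full regularization for moderately ill-posed problems and is as accurate as LSQR. They propose to explain this through sharper estimates of $\gamma_k/\sigma_{k+1}$, and their Remark 5.2 suggests that definite matrices are the more favorable ones.

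Several other works are close to this question. Hanke [2] proved that MR-II is order optimal for deterministic noise and solutions of fixed smoothness, following Nemirovskii's analysis of conjugate gradients [9]. Jensen and Hansen [5] compared the filtering properties of minimal residual methods. Jia [6, 7] sharpened the subspace and rank $k$ estimates for LSQR. For white noise and $\alpha>1/2$, Hucker and Reiß [4] proved that interpolated conjugate gradient iterates for the normal equations attain minimax rates on classes of fixed smoothness. To our knowledge, the worst-case accuracy of MR-II relative to the TSVD method, and its dependence on the signs of the eigenvalues, have not been determined.

For a solver with iterates $x^{(k)}$, define the *loss*
$$\mathcal L=\frac{\min_k\|x^{(k)}-x_{true}\|}{\min_k\|x_k-x_{true}\|}.$$
We write $\mathcal L_{MR}$ for MR-II and $\mathcal L_{LS}$ for LSQR. A lower bound for the loss applies to every stopping rule. The *balance index* $m$, which plays the role of the transition point $k_0$ in [3], is the least positive integer such that
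$$\sum_{j>m}(v_j^Tx_{true})^2\le\eta^2m^{2\alpha+1}.\tag{1.4}$$
Fix an integer $L$, and call $A$ *mixed* if any $L$ consecutive eigenvalues $\lambda_{j+1},\dots,\lambda_{j+L}$ include both signs. Besides (1.2), we always assume that
$$A\text{ is positive definite or mixed},\qquad m\ge m_0(\alpha,L),\qquad n\ge2^{10}m^{1+1/\alpha}.\tag{1.5}$$

Put $\omega=1+1/(2\alpha)$. We prove that the worst-case loss over true solutions with balance index $m$ has, with high probability, the following exact orders.

| Solver and matrix | Worst-case loss |
|---|---|
| MR-II, $A$ positive definite | $m^{\omega}$ |
| MR-II, $A$ mixed | $m^{2\omega/3}$ |
| LSQR | $m^{\omega/2}$ |

Thus MR-II can be less accurate than LSQR by an unbounded factor, and definite matrices are the less favorable ones. These losses occur within the model (1.3), for large $\beta$, while $\gamma_k/\sigma_{k+1}$ is arbitrarily close to one for all $k\le m$. So no sharpening of the estimates for $\gamma_k$ can by itself yield the full regularization.

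The main work lies in the exponent $2/3$. It is familiar from the soft edges of orthogonal polynomials with varying weights [1], and potential theory is an established tool for Krylov methods [8]. These ideas guided us, but the proofs use no asymptotic theory.

Section 2 collects properties of the residual polynomials and the noise. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the model (1.3), and Section 6 concludes.

Throughout, arithmetic is exact, $\|\cdot\|$ is the 2-norm, and $\mathcal K_k(M,w)=\mathrm{span}\{w,\dots,M^{k-1}w\}$. The positive constants $c,C$ depend only on $\alpha$ and $L$ and may change from line to line; $f\asymp g$ means $cg\le f\le Cg$. We put $b_j=v_j^Tb$, $e_j=v_j^Te$ and $N(t)=t^{-1/\alpha}$, so that $\sigma_j\ge t$ exactly when $j\le N(t)$. In the proofs we divide $x_{true}$ and $e$ by $\eta$, so that the noise has variance one.

## 2 MR-II and LSQR

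Let $\mu$ be a positive measure supported on $\nu$ nonzero real points. For $0\le k\le\nu$, let $p_k$ be the unique minimizer of $\int p^2d\mu$ subject to
$$\deg p\le k+1,\qquad p(0)=1,\qquad p'(0)=0 .$$
It satisfies
$$\int p_k\,\lambda^2u\,d\mu=0\qquad(\deg u\le k-1).\tag{2.1}$$
For $\mu=\sum b_j^2\delta_{\lambda_j}$, the vectors $A^{-1}(I-p_k(A))b$ are the MR-II iterates. For $\mu=\frac12\sum b_j^2(\delta_{\sigma_j}+\delta_{-\sigma_j})$, the $p_k$ are even by uniqueness, and the same formula gives the LSQR iterates. In both cases $\int p_k^2d\mu=\sum p_k(\lambda_j)^2b_j^2$.

For an iterate with residual polynomial $p$, let $z$ denote the iterate minus $x_m$. Then
$$\|z\|^2=\sum_{j\le m}\frac{p(\lambda_j)^2b_j^2}{\sigma_j^2}+\sum_{j>m}\frac{(1-p(\lambda_j))^2b_j^2}{\sigma_j^2}.\tag{2.2}$$

Suppose that a nonconstant polynomial $p$ has only real zeros $\theta$, and that $p(0)=1$ and $p'(0)=0$. Define
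$$\tau=\Big(\sum\theta^{-2}\Big)^{-1/2},\qquad S=\sum|\theta|^{-1}.$$
Then $1/S\le\tau\le\min|\theta|$. Since $\sum\theta^{-1}=0$, the zeros of each sign contribute $S/2$ to $S$, and
$$\log|p(\lambda)|=\sum E(\lambda/\theta),\qquad E(u)=\log|1-u|+u .\tag{2.3}$$
We have $E(u)\le0$ for $u<1$, and $-u^2\le E(u)\le-u^2/3$ for $|u|\le1/2$. Hence
$$\exp(-\lambda^2/\tau^2)\le p(\lambda)\le\exp(-\lambda^2/(3\tau^2))\qquad(|\lambda|\le\tau/2).\tag{2.4}$$
Let $I_p=(\theta_-,\theta_+)$ be the largest zero-free interval containing $0$. The function $\log|p|$ is strictly concave on every zero-free interval. So $0<p\le1$ on $I_p$, and $p$ decreases there as we move away from $0$.

The next lemma is of a classical type. Its inequality is an analogue for MR-II of Nemirovskii's inequality [9]; compare [2, Chapter 6] and [4, Proposition 4.6].

**Lemma 2.1.** *Let $p=p_k$ be nonconstant with $\int p^2d\mu>0$. Its zeros are real and simple, and a support point of $\mu$ lies strictly between any two of them. Moreover,*
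$$\int p^2d\mu\le\int_{I_p}p\,d\mu .\tag{2.5}$$

*Proof.* Let $(\lambda-\theta)(\lambda-\theta')$ be a real quadratic factor of $p$. By (2.1),
$$\int\frac{\lambda^2p(\lambda)^2}{(\lambda-\theta)(\lambda-\theta')}\,d\mu=0,\tag{2.6}$$
where the integrand is a polynomial. If the factor were nonnegative on the support, $p$ would vanish there. This proves the assertions about the zeros.

Put $a=1/\theta_+$, $a'=1/|\theta_-|$ and
$$q(\lambda)=p(\lambda)\frac{(1+(a'-a)\lambda/2)^2}{(1-a\lambda)(1+a'\lambda)} .$$
Then $\deg q\le\deg p$, $q(0)=1$ and $q'(0)=0$, so (2.1) gives $\int p^2d\mu=\int pq\,d\mu$. Outside $I_p$ we have $pq\le0$. All zeros of $q$ are real and lie outside $I_p$, so $0<q\le1$ on $I_p$. ∎

In particular, for either solver, such a $p$ has at most $m$ zeros in each of $(\sigma_m,\infty)$ and $(-\infty,-\sigma_m)$.

**Lemma 2.2.** *Let an interval $H$ contain at least three support points and no zero of $p_{k-1}$. Then $\int p_k^2d\mu>0$, and $p_k$ has at most two zeros in $H$.*

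*Proof.* Let $\pi_0,\dots,\pi_\nu$ be the monic orthogonal polynomials of $\lambda^2d\mu$, where $\pi_\nu$ vanishes on the support. By (2.1), $p_j\in\mathrm{span}\{\pi_j,\pi_{j+1}\}$ for $j<\nu$. The zeros of $\pi_j$ and $\pi_{j+1}$ strictly interlace, and $\pi_{j+1}/\pi_j$ is strictly increasing on every interval free of poles [10, Section 3.3].

Hence $p_{k-1}$ vanishes somewhere in the closed interval between any two zeros of $\pi_k$. So $\pi_k$ has at most one zero in $H$. This excludes $k=\nu$ and $k=\nu-1$, and therefore $\deg p_k<\nu$ and $\int p_k^2d\mu>0$. Finally, three zeros of $p_k$ in $H$ would give two zeros of $\pi_k$ there. ∎

Let $\Omega$ be the event that all $b_j\ne0$, that $\sum_{m/2<j\le m}e_j^2\ge m/4$, and that
$$\sum_{j\le J}e_j^2\le4J,\qquad\sum_{m<j\le J}\log^+\frac1{|b_j|}\le4J\qquad\text{for all }J\ge m.\tag{2.7}$$
All sums are restricted to $j\le n$.

**Lemma 2.3.** *The event $\Omega$ has probability at least $1-C/m$. On $\Omega$ the following hold.*

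*(a) For $0<t\le\sigma_m$, we have $\sum_{j>m}b_j^2\min\{1,\sigma_j^2/t^2\}\le CN(t)$.*

*(b) Let $\sigma_m/(32m)\le s\le\sigma_m/4$. For each sign occurring in the spectrum, at least $cN(s)$ eigenvalues of that sign satisfy $s\le\sigma_j\le2s$ and $|b_j|\ge c$.*

*(c) $\min_k\|x_k-x_{true}\|\asymp\|x_m-x_{true}\|\asymp m^{\alpha+1/2}=\sigma_m^{-\omega}$.*

*Proof.* We have $\Pr(|b_j|<\delta)\le\delta$. So both sums in (2.7) have mean at most $J$ and variance at most $2J$, and each exceeds $2J$ with probability at most $2/J$. Apply this to $J=m,2m,4m,\dots$ and use monotonicity in $J$. Chebyshev's inequality also handles the remaining sum.

For (a), (1.4) gives $\sum_{j>m}\sigma_j^2(v_j^Tx_{true})^2\le m\le N(t)$. By (2.7), the noise contributes at most $CN(t)\sum_{i\ge0}2^{i(1-2\alpha)}$.

For (b), at least $cN(s)$ eigenvalues of the given sign have $s\le\sigma_j\le2s$, and their indices lie in $(m,N(s)]\subset(m,n]$. By (2.7), at least half of them have $\log^+|b_j|^{-1}\le C$.

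The upper bound in (c) follows from (1.4) and (2.7). For the lower bound, use the minimality of $m$ when $k<m$, and the noise components with $m/2<j\le m$ when $k\ge m$. ∎

From now on we work on $\Omega$. We also need the weight and the function
$$w_y(s)=\frac{2y^{3/2}}{\pi\sqrt s\,(s+y)^2},\qquad\psi(u)=2\log(1+u)-\frac{2u}{1+u}.$$
Here $w_y$ is a probability density on $(0,\infty)$ with mean $y$, and $\psi'(u)=2u/(1+u)^2$. For $\theta>0$, apply Poisson's formula in the right half-plane to $\log|1+\zeta^2/\theta|$ and $2\log|1+\zeta/\sqrt\theta|$ at $\zeta=\sqrt y$. This gives
$$\frac1\pi\int_0^\infty\frac{\log|1-s/\theta|}{\sqrt s\,(s+y)}ds=\frac{\log(1+y/\theta)}{\sqrt y},\qquad\frac1\pi\int_0^\infty\frac{\log(1+s/\theta)}{\sqrt s\,(s+y)}ds=\frac{2\log(1+\sqrt{y/\theta})}{\sqrt y}.$$
Differentiating in $y$ and writing $u=y/\theta$, we obtain
$$\int\log|1-s/\theta|\,w_y\,ds=\psi(u)-\log(1+u),\qquad\int\log(1+s/\theta)\,w_y\,ds=\psi(\sqrt u).\tag{2.8}$$

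## 3 Upper bounds for the loss of MR-II and LSQR

**Theorem 3.1.** *Assume (1.2) and (1.5). For each $x_{true}$ with balance index $m$, with probability at least $1-C/m$,*
$$\mathcal L_{MR}\le Cm^{\omega},\qquad\mathcal L_{LS}\le Cm^{\omega/2},$$
*and $\mathcal L_{MR}\le Cm^{2\omega/3}$ if $A$ is mixed.*

*Proof.* **Choice of the iterate.** For either solver, let $k$ be the first index such that
$$\int p_k^2d\mu\le\sum_{j>m}b_j^2,\tag{3.1}$$
and put $p=p_k$. Then $k\ge1$ and $p$ is nonconstant.

Since $p_{k-1}$ violates (3.1), either it is constant or, by (2.5), $I_{p_{k-1}}$ contains some $\lambda_j$ with $j\le m$. After a reflection of the real axis if $A$ is mixed, we may assume that $p_{k-1}$ has no zero in $(0,\sigma_m]$. By Lemmas 2.2 and 2.1, $p$ has only real zeros. At most two lie in $(0,\sigma_m]$, and we call them *exceptional*. At most $m$ exceed $\sigma_m$, and we call them *far*.

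For $t\le\min\{\tau,\sigma_m\}$, (3.1), (2.4) and Lemma 2.3(a) give
$$\sum_{\sigma_j\ge t/2}p(\lambda_j)^2b_j^2\le\sum_{j>m,\ \sigma_j\ge t/2}b_j^2+\sum_{\sigma_j<t/2}(1-p(\lambda_j)^2)b_j^2\le CN(t).\tag{3.2}$$
Split (2.2) at $\sigma_j=t/2$. The same three estimates yield $\|z\|^2\le CN(t)/t^2=Ct^{-2\omega}$. By Lemma 2.3(c),
$$\mathcal L\le C(1+\sigma_m/\tau)^\omega .\tag{3.3}$$
It remains to bound $\tau$ from below. Taking $t=\min\{s,\tau\}$ in (3.2), we also have
$$\sum_{\sigma_j\ge s/2}p(\lambda_j)^2b_j^2\le CN(s)(1+s/\tau)^{1/\alpha}\qquad(0<s\le\sigma_m).\tag{3.4}$$

**A test point.** Let $\sigma_m/m\le\rho\le\sigma_m/\sqrt m$. For $s=\rho/2,\rho/8,\rho/32$, the intervals $(s/\sqrt2,2\sqrt2s)$ are disjoint, so one of them contains no exceptional zero. For this $s$, Lemma 2.3(b) and (3.4) provide a positive eigenvalue $y\in[s,2s]\subset[\rho/32,\rho]$ such that
$$|p(y)|\le C(1+y/\tau)^{1/(2\alpha)},\qquad|1-y/\theta|\ge c(1+y/\theta)\ \text{ for exceptional }\theta.\tag{3.5}$$

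**LSQR.** Take $\rho=\sigma_m/\sqrt m$. Here $p(y)=\prod_{\theta>0}(1-y^2/\theta^2)$. The far zeros contribute a factor of at least $(1-1/m)^m$, and they satisfy $\sum y^2/\theta^2\le1$. Hence $|p(y)|\ge c(1+y^2/\tau^2)$. Comparison with (3.5) gives $y/\tau\le C$, and (3.3) proves the bound.

**MR-II, first bound.** Let $Z$ be the set of negative and exceptional zeros, and take $\rho=\sigma_m/m$. The far zeros again contribute a factor of at least $(1-1/m)^m$, and they satisfy $\sum y/\theta\le1$. Therefore
$$|p(y)|\ge c\prod_{\theta\in Z}(1+y/|\theta|)\ge c\,yS .$$
Since $1/\tau\le S$ and $1/(2\alpha)<1$, (3.5) gives $yS\le C$. Thus
$$1/\tau\le S\le Cm/\sigma_m,\qquad\log|p(\lambda)|\le S|\lambda|\le Cm|\lambda|/\sigma_m .\tag{3.6}$$
By (3.3), $\mathcal L_{MR}\le Cm^\omega$.

**MR-II for mixed $A$.** Now take $\rho=\sigma_mm^{-2/3}$, so that $m(y/\sigma_m)^{3/2}\le1$. We estimate
$$X=\log|p(y)|+\int_0^\infty\log|p(-s)|\,w_y(s)\,ds$$
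from both sides. By (2.8), with $u=y/|\theta|$, a negative zero contributes $\psi(u)$ to $X$, and a positive zero contributes $\log|1-u|+\psi(\sqrt u)$.

For an exceptional zero, the contribution is at least $\psi(u)-C$ by (3.5). For a far zero it is at least $-Cu^{3/2}\ge-C/m$, because $\psi(\sqrt u)\ge u-\frac43u^{3/2}$. The function $v\mapsto\psi(\sqrt v)$ is concave and vanishes at $0$, so it is subadditive. Since $\sum_Zu^2\ge y^2/\tau^2-1$, we get
$$X\ge\psi\Big(\big({\textstyle\sum_Z}u^2\big)^{1/2}\Big)-C\ge2\log(1+y/\tau)-C.\tag{3.7}$$

We claim that
$$\int_0^\infty\log|p(-s)|\,w_y(s)\,ds\le\frac1{2\alpha}\log(1+y/\tau)+C.\tag{3.8}$$
Consider the moduli of the negative eigenvalues that lie in $[\sigma_m/m,\sigma_m/2]$, and call the intervals between consecutive ones *cells*. They cover $[2\sigma_m/m,\sigma_m/4]$. By (3.6) and $w_y(s)\le y^{3/2}s^{-5/2}$, the region outside the cells contributes at most $C+Cm(y/\sigma_m)^{3/2}\le C$.

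Let $h$ run over the numbers $2^{-i}\sigma_m\ge\sigma_m/(2m)$ with $i\ge2$. Since $A$ is mixed, a cell meeting $[h,2h]$ has length at most $Ch/N(h)\le Ch/m$ and lies in $[h/2,4h]$.

Call a cell *bad* if $|p(-s)|$ has a local maximum in its interior. Two local maxima are separated by a zero, so at most $1+4hS\le Cmh/\sigma_m$ bad cells meet $[h,2h]$. By (3.6), they contribute at most
$$C\Big(\frac{mh}{\sigma_m}\Big)^2\frac hm\,\frac{y^{3/2}}{h^{5/2}}\le C\Big(\frac h{\sigma_m}\Big)^{1/2}.$$
The sum over $h$ is bounded.

On any other cell, $|p(-s)|\le|p(\lambda_j)|$ for one of its endpoints $\sigma_j$, and $\sigma_j\le2s$. Put $Y_j=p(\lambda_j)^2b_j^2(1+\sigma_j/\tau)^{-1/\alpha}$. Then
$$\log|p(-s)|\le\frac1{2\alpha}\log(1+2s/\tau)+Y_j+\log^+\frac1{|b_j|}.$$
By Jensen's inequality, the first term contributes at most $\frac1{2\alpha}\log(1+2y/\tau)$ in total. By (3.4) and (2.7), the last two terms sum to at most $CN(h)$ over the cells meeting $[h,2h]$. Each such cell has $w_y$-mass at most $CN(h)^{-1}\int_h^{2h}w_y$. These terms therefore contribute at most $C\sum_h\int_h^{2h}w_y\le C$. This proves (3.8).

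Combining (3.5), (3.7) and (3.8) gives $(2-1/\alpha)\log(1+y/\tau)\le C$. Since $\alpha>1/2$, we obtain $\tau\ge c\sigma_mm^{-2/3}$, and (3.3) completes the proof. ∎

**Remark 3.1.** The iterate used in the proof is the first whose residual norm is at most that of $x_m$. No interpolation between iterates and no smoothness of $x_{true}$ is needed.

## 4 Lower bounds for the loss of MR-II

We first show that a small $\tau$ forces a large error.

**Lemma 4.1.** *Let $p$ be a residual polynomial of MR-II or LSQR, and let $\sigma_m/m\le t\le\sigma_m/4$. If $p$ vanishes on the spectrum, or if $\tau\le t$, then $\|z\|\ge ct^{-\omega}$ on $\Omega$.*

*Proof.* Suppose first that, for some sign occurring in the spectrum, $p$ has no zero of that sign with modulus at most $t$. Then $p$ does not vanish on the spectrum, so $\tau\le t$. By (2.4) and monotonicity on $I_p$, we have $p(\lambda_j)\le\exp(-1/12)$ at the eigenvalues of that sign with $t/2\le\sigma_j\le t$. Lemma 2.3(b) and (2.2) give $\|z\|^2\ge cN(t)/t^2$.

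Otherwise, either $p$ vanishes on the spectrum or every $\lambda_j\in I_p$ has $\sigma_j<t$. In the latter case, (2.5), the Cauchy–Schwarz inequality and Lemma 2.3(a) give
$$\sum_{\sigma_j\ge t}p(\lambda_j)^2b_j^2\le\sum_{\lambda_j\in I_p}(1-p(\lambda_j))b_j^2\le C\|z\|\,t\sqrt{N(t)}.$$
In the former case the left-hand side is zero. Using $1\le2p^2+2(1-p)^2$ and Lemma 2.3(b), we obtain in both cases
$$cN(t)\le\sum_{t\le\sigma_j\le2t}b_j^2\le C\|z\|\,t\sqrt{N(t)}+8t^2\|z\|^2 .$$
Hence $\|z\|\ge c\sqrt{N(t)}/t=ct^{-\omega}$. ∎

The condition $p'(0)=0$ forces the negative zeros to balance the positive ones. The next theorem limits their ability to do so in a region where the data are at the noise level.

**Theorem 4.2.** *Let $p$ be a nonconstant residual polynomial of MR-II that does not vanish on the spectrum. Let $\sigma_m/m\le t\le\min\{\tau,\sigma_m/4\}$ and $a\ge t$, and suppose that $\mu([-a,-t])\le C_1N(t)$. Then, on $\Omega$,*
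$$\sum_{-a\le\theta<0}\frac1{|\theta|}\le C_2\,a^{1/2}t^{-3/2},\tag{4.1}$$
*where $C_2$ depends only on $\alpha$, $L$ and $C_1$.*

*Proof.* Constants in this proof may depend on $C_1$. Let $t_1<\dots<t_r$ be the moduli of the zeros in $[-a,0)$, where we may assume $r\ge1$. Then $t_i\ge t$ and $\sum t_i^{-2}\le t^{-2}$. Define
$$f(s)=\prod_{i=1}^r(1-s/t_i)\exp(s/t_i).$$
By (2.3), $|p(-s)|\le|f(s)|$ for $0\le s\le a$, since every omitted term $E(-s/\theta)$ is nonpositive.

Apply (2.6) to the zeros $-t_i$ and $-t_{i+1}$. The integrand is nonnegative outside $(-t_{i+1},-t_i)$. By (2.4) and Lemma 2.3(b), the eigenvalues with $t/4\le\sigma_j\le t/2$ contribute at least $ct^2N(t)/(t_it_{i+1})$. The interval has mass at most $C_1N(t)$, so it contains a point $-s_i$ where the integrand has modulus at least $ct^2/(t_it_{i+1})$. Thus
$$|f(s_i)|\ge c\,\frac t{s_i}\,|1-s_i/t_i|^{1/2}\,|1-s_i/t_{i+1}|^{1/2},\qquad t_i<s_i<t_{i+1}.\tag{4.2}$$

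We extend this bound to the half-line. Put $s_0=0$, $s_r=\infty$ and
$$g_i(s)=\frac{(1+s/t)^3|f(s)|}{\prod_{|j-i|\le1}|1-s/t_j|},\qquad1\le i\le r,$$
where $j$ is restricted to $1,\dots,r$ and common factors are cancelled. The function $g_i$ is log-concave between $s_{i-1}$ and $s_i$. By (4.2) and $|1-s/t_j|\le1+s/t$, it is at least $c$ at each positive finite endpoint. Also $g_1(0)=1$ and $g_r(s)\to\infty$ as $s\to\infty$. Hence $g_i\ge c$ throughout its interval.

With $d(s)=\min\{1,\min_i|1-s/t_i|\}$, it follows that for all $s>0$,
$$\log|f(s)|\ge-\ell(s),\qquad\ell(s)=C+3\log(1+s/t)+3\log\frac1{d(s)}\ge0 .\tag{4.3}$$

We next check that $\int\ell\,w_t\le C$. For $s\le t/2$ we have $d(s)\ge1/2$. Let $h\ge t/2$ and $\delta\le1/2$. Only the $t_i\le4h$ can make $d<\delta$ on $[h,2h]$, and there are at most $16h^2/t^2$ of them. So the set where this happens has length at most $128\delta h^3/t^2$. Integrating this distribution bound shows that the mean of $\log(1/d)$ over $[h,2h]$ is at most $C+2\log(2h/t)$. On that interval $w_t\le(t/h)^{3/2}/h$. Summing over $h=t/2,t,2t,\dots$ bounds the last term of $\ell$, and Jensen's inequality bounds the middle one.

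Since $t\le a$, the weight $w_t-(t/a)^{3/2}w_a$ lies between $0$ and $w_t$. Integrating (4.3) against it and using (2.8) gives
$$\sum_i\Psi(t/t_i)-(t/a)^{3/2}\sum_i\Psi(a/t_i)\ge-C,\qquad\Psi(u)=\psi(u)-\log(1+u)+u .$$
We have $\Psi'(u)=(3u+u^2)/(1+u)^2$ and $\Psi(1)=\log2$. So $\Psi(u)\le\frac32u^2$ for $u\ge0$, and $\Psi(u)\ge u/2$ for $u\ge1$. Therefore
$$\frac12\Big(\frac ta\Big)^{3/2}\sum_i\frac a{t_i}\le\frac32+C,$$
which is (4.1). ∎

We record how these results will be used. By (2.2), an iterate has $\|z\|\ge m^2\sigma_m^{-\omega}$ unless
$$|p(\lambda_j)b_j|\le m^{\alpha+5/2}\qquad(j\le m).\tag{4.4}$$
Call $p$ a *candidate* if it satisfies (4.4) and does not vanish on the spectrum. Since $\omega<2$, Lemma 4.1 and Lemma 2.3(c) show that, for $1/2\le\kappa\le1$,
$$\tau\le C\sigma_mm^{-\kappa}\ \text{ for all candidates}\quad\Longrightarrow\quad\mathcal L\ge cm^{\kappa\omega}.\tag{4.5}$$

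**Theorem 4.3.** *Let*
$$x_{true}=\sum_{\lambda_j>0}2^{-j}v_j,$$
*let $m$ be its balance index at noise level $\eta$, and assume (1.2) and (1.5). With probability at least $1-C/m$,*
$$\mathcal L_{MR}\asymp m^{\omega}\ \text{ if $A$ is positive definite},\qquad\mathcal L_{MR}\asymp m^{2\omega/3}\ \text{ if $A$ is mixed}.$$

*Proof.* Theorem 3.1 gives the upper bounds. The minimality of $m$ implies $\eta\le2^{1-m}$. After scaling, therefore, $|b_j|\ge c\sigma_m2^{m/2}-2\sqrt m$ when $\lambda_j>0$ and $j\le m/2$. By (4.4), every candidate satisfies
$$|p|\le2^{-m/4}\quad\text{on }F=\{\lambda_j>0:\ m/4\le j\le m/2\}.\tag{4.6}$$

We claim that $S\ge cm/\sigma_m$. The set $F$ has at least $cm$ points. They lie in $[\sigma_m,4^\alpha\sigma_m]$, at mutual distances at least $c\sigma_m/m$. Call a zero *close* if it lies in $(0,2\cdot4^\alpha\sigma_m]$. There are at most $C\sigma_mS$ close zeros, so the claim holds if their number exceeds $|F|/2$.

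Otherwise, delete from $F$ a point nearest to each close zero. The remaining set $F'$ has at least $cm$ points. For a close zero $\theta$, the $i$th nearest point $\lambda\in F'$ satisfies $|1-\lambda/\theta|\ge ci/m$. So the mean of $\log|1-\lambda/\theta|$ over $F'$ is at least $-C$. Every other zero satisfies $\log|1-\lambda/\theta|\ge-2\lambda/|\theta|$ on $F'$. The mean of $\log|p|$ over $F'$ is thus at least $-C\sigma_mS$, and (4.6) proves the claim. Consequently, for a constant $c_1>0$,
$$\sum_{\theta<0}|\theta|^{-1}=S/2\ge c_1m/\sigma_m .$$

If $A$ is positive definite, Lemma 2.1 allows only one negative zero. Hence $\tau\le|\theta_-|\le C\sigma_m/m$, and (4.5) applies with $\kappa=1$.

If $A$ is mixed, take $a=K\sigma_m$ with $K=\max\{1,2/c_1\}$. At most $m$ zeros lie below $-a$, so
$$\sum_{-a\le\theta<0}|\theta|^{-1}\ge\frac{c_1m}{2\sigma_m}.\tag{4.7}$$
Let $t=K'\sigma_mm^{-2/3}$ with a constant $K'\ge1$. The negative eigenvalues carry only noise, so $\mu([-a,-t])\le4N(t)$ by (2.7). If $\tau\ge t$, Theorem 4.2 bounds the sum in (4.7) by $C(K')^{-3/2}m/\sigma_m$. This is impossible for $K'$ large. Hence $\tau<t$, and (4.5) applies with $\kappa=2/3$. ∎

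**Remark 4.1.** Every $m$ allowed by (1.5) is the balance index of this solution for some $\eta$, and $m\sim\log_2(1/\eta)$. So the bounds for MR-II in Theorem 3.1 are sharp for every sign pattern considered. On this solution, the best MR-II error exceeds the best LSQR error by a factor of at least $c\log^{\omega/2}(1/\eta)$ in the definite case and $c\log^{\omega/6}(1/\eta)$ in the mixed case.

## 5 Relationships between the loss and the rank $k$ approximations

We now show that these losses occur in the model (1.3) while the quantities studied in [3] are nearly optimal. Let the signs of $\lambda_1,\lambda_2,\dots$ have period $L$, and let $\bar s$ be their mean over a period. Replacing $A$ by $-A$ if necessary, we assume $\bar s\ge0$. Write $\mathcal V_k=\mathrm{span}\{v_1,\dots,v_k\}$, and let $\Theta$ denote the canonical angles between two subspaces.

**Theorem 5.1.** *Assume (1.2) and (1.5), with periodic signs. Let*
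$$x_{true}=\sum_j\sigma_j^\beta v_j,\qquad\eta=(\sigma_m\sigma_{m+1})^{(1+\beta)/2}.$$
*For every $\epsilon>0$ and all $\beta\ge\beta_0(\alpha,L,m,n,\epsilon)$, the balance index is $m$, and the following hold with probability at least $1-C/m$.*

*(i) For all $1\le k\le m$,*
$$\|\sin\Theta(\mathcal V_k,\mathcal K_k(A,Ab))\|\le\epsilon,\qquad\gamma_k\le(1+\epsilon)\sigma_{k+1},$$
*and the singular values of $AQ_k$ equal $\sigma_1,\dots,\sigma_k$ up to relative errors at most $\epsilon$.*

*(ii) $\mathcal L_{LS}\asymp m^{\omega/2}$, and*
$$\mathcal L_{MR}\asymp\begin{cases}m^{\omega},&\bar s=1,\\ m^{2\omega/3},&0<\bar s<1,\\ m^{\omega/2},&\bar s=0.\end{cases}$$

*Proof.* All limits are taken as $\beta\to\infty$ with $m$ and $n$ fixed. They are uniform on $\Omega$, where $|e_j|\le2\sqrt n$. After scaling, the coefficients of $x_{true}$ tend to infinity for $j\le m$ and to zero for $j>m$. So the balance index is eventually $m$. Moreover, $b_j/b_i\to0$ whenever $i\le m$ and $j>i$.

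Let $l_1,\dots,l_k$ be the Lagrange polynomials for the nodes $\lambda_1,\dots,\lambda_k$, as in [3]. For $i\le k\le m$, the vector $l_i(A)Ab/(\lambda_ib_i)$ belongs to $\mathcal K_k(A,Ab)$ and tends to $v_i$. Hence $Q_kQ_k^T$ tends to the orthogonal projector onto $\mathcal V_k$, which proves (i).

For (ii), summation by parts gives
$$D:=\sum_{j\le m}\frac1{\lambda_j}=\bar s\sum_{j\le m}j^\alpha+O(1/\sigma_m).\tag{5.1}$$
Let $p$ be a candidate for either solver. By (4.4), $p(\lambda_j)\to0$ for $j\le m$. Since $\deg p\le2n$, we have $\min_\theta|1-\lambda_j/\theta|\le|p(\lambda_j)|^{1/(2n)}$ for large $\beta$. So $p$ eventually has distinct zeros $\theta_1,\dots,\theta_m$ with
$$\sum_{j\le m}|\theta_j^{-1}-\lambda_j^{-1}|\le1/2.\tag{5.2}$$
Thus $\tau^{-2}\ge cm/\sigma_m^2$, and (4.5) gives $\mathcal L\ge cm^{\omega/2}$ for both solvers.

If $\bar s=1$, the single negative zero satisfies $|\theta_-|^{-1}=S/2\ge cm/\sigma_m$. Hence $\mathcal L_{MR}\ge cm^\omega$.

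If $0<\bar s<1$, take $a=\sigma_{m+1}$. An eigenvalue separates any two zeros, so
$$\sum_{\theta<-a}|\theta|^{-1}\le a^{-1}+\sum_{j\le m,\ \lambda_j<0}\sigma_j^{-1}.$$
Together with $\sum\theta^{-1}=0$, (5.1) and (5.2), this gives
$$\sum_{-a\le\theta<0}|\theta|^{-1}\ge D-\tfrac12-a^{-1}\ge cm/\sigma_m .$$
Lemma 2.3(a) supplies the mass condition of Theorem 4.2. As after (4.7), we obtain $\tau\le C\sigma_mm^{-2/3}$, and hence $\mathcal L_{MR}\ge cm^{2\omega/3}$.

Theorem 3.1 gives all the upper bounds except that for MR-II with $\bar s=0$. In that case $|D|\le C/\sigma_m$. The polynomial
$$P(\lambda)=(1+D\lambda)\prod_{j\le m}(1-\lambda/\lambda_j)$$
satisfies the constraints defining $p_m$, so
$$\sum_jp_m(\lambda_j)^2b_j^2\le\sum_{j>m}P(\lambda_j)^2b_j^2.\tag{5.3}$$
The right-hand side stays bounded, so $p_m(\lambda_j)\to0$ for $j\le m$. Since $(p_m-P)/\lambda^2$ has degree less than $m$, it follows that $p_m\to P$. Then (5.3) gives $\sum_{j\le m}p_m(\lambda_j)^2b_j^2\to0$, and (2.2) becomes
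$$\|z\|^2=\sum_{j>m}(1-P(\lambda_j))^2b_j^2/\sigma_j^2+o(1).$$
On $[-\sigma_m,\sigma_m]$ we have $|P|\le(1+|D|\sigma_m)\exp(|D|\sigma_m)\le C$. The zeros of $P$ satisfy $\sum\theta^{-2}\le Cm/\sigma_m^2$. With $t=\sigma_m/\sqrt m$, (2.4) therefore gives $|1-P(\lambda)|\le C\min\{1,\lambda^2/t^2\}$ on this interval. By Lemma 2.3(a), $\|z\|\le Ct^{-\omega}$, so $\mathcal L_{MR}\le Cm^{\omega/2}$. ∎

**Remark 5.1.** The distribution of $\mathcal L_{LS}$ does not depend on the signs of the eigenvalues. So the bound for LSQR in Theorem 3.1 is also sharp for every sign pattern.

**Remark 5.2.** Take $\alpha=2$. In Theorem 5.1, the repeated sign patterns $(+)$, $(+,+,-)$ and $(+,-)$ give MR-II losses of order $m^{5/4}$, $m^{5/6}$ and $m^{5/8}$, respectively. The three problems have the same singular values, true solution and noise level.

**Remark 5.3.** Since $\beta$ depends on $m$ and $n$, Theorem 5.1 does not exclude a bounded loss for each fixed $\beta$. It shows that no such bound is uniform in $\beta$, and that none follows from the properties in (i) alone.

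## 6 Conclusions

For sufficiently large problems with white noise and singular values $j^{-\alpha}$, $\alpha>1/2$, we have determined the worst-case loss of MR-II up to constants. It has order $m^{\omega}$ for positive definite matrices and $m^{2\omega/3}$ for mixed ones, against $m^{\omega/2}$ for LSQR. Hence the full regularization of MR-II and its equal accuracy with LSQR, both observed in [3], do not extend to all moderately ill-posed problems, even up to a constant factor. Nearly optimal Krylov subspaces and rank $k$ approximations do not prevent these losses.

Our results do not cover severely ill-posed problems, hybrid methods or finite precision arithmetic. They also leave open the case in which the eigenvalues of one sign become increasingly sparse, where exponents between $2\omega/3$ and $\omega$ may occur.
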